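# An elementary proof of the error bounds for the row-aware randomized SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palitta and Portaro showed that the row-aware randomized SVD satisfies the classical Gaussian error bounds with an extra factor $\sigma_{k+1}/\sigma_k$. Their proof, like the standard analysis of the randomized SVD, relies on a Gaussian comparison theorem and on the eigenvalue density of a Wishart matrix. Their tail bounds also need concentration of measure. We give a short, self-contained proof that uses none of these tools. The residual is estimated in one fixed direction by comparing an ellipsoid with a ball of equal volume, and the estimate is then averaged over directions. This gives the average and deviation bounds in both the Frobenius and the spectral norm. No constant gets worse, and several terms of the original bounds drop out.

**Key words.** Randomized SVD, range finder, Gaussian sketching, error bounds.

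**AMS subject classifications.** 65F55, 68W20, 60B20.

## 1. Introduction

Random sketching is a standard way to compute low-rank approximations. In the randomized SVD (RSVD) [10, 13], the dominant part of the range of $A\in\mathbb R^{m\times n}$ is approximated by the range of $A\Omega$, where $\Omega$ is a Gaussian matrix with few columns. The row-aware variant (R-RSVD) sketches $A^T$ first and then multiplies the result by $A$. The main theorem of Palitta and Portaro [12, Theorem 3.1] states that this reordering damps the excess terms in the expected error bounds of [10] by the ratio $\sigma_{k+1}/\sigma_k$. A companion result [12, Theorem 3.2] does the same for the tail bounds.

Our aim is to prove these results from first principles. All four inequalities follow from a single lemma about a single vector. Beyond basic linear algebra and probability, we need only Hadamard's determinant inequality, the moments of a chi variable, and Stirling's formula. The subsampled algorithm of [12, Section 4] has a separate analysis, which we do not discuss.

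The paper is organized as follows. Section 2 recalls the algorithm, the known bounds, and what their proofs require. Section 3 contains the new proof. Section 4 applies it to the standard RSVD and to subspace iteration, and section 5 concludes. Appendix A collects the scalar computations.

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral or Euclidean norm. A formula with an unsubscripted norm holds for both matrix norms. A standard Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries, and $\chi_d$ denotes the length of a standard Gaussian vector in $\mathbb R^d$.

## 2. Background material and related works

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$. For a target rank $k\le\operatorname{rank}(A)$ with $k<n$, split its thin SVD as

$$
A=U\Sigma V^T=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T,\qquad \Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_k),
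$$

and set $\gamma=\sigma_{k+1}/\sigma_k$. The results concern the matrix $Q$ produced by the following steps.

> **Algorithm 2.1** (Range finder of the R-RSVD [12]; see also [1]).
>
> *Input:* $A$, $k$, and an oversampling parameter $\ell$ with $k+\ell\le n$.
>
> 1. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{m\times(k+\ell)}$.
> 2. Compute a thin QR factorization $A^T\Omega=PT$.
> 3. Compute a thin QR factorization $AP=QR$.

**Theorem 2.1** (Average error [12, Theorem 3.1]). *Let $k,\ell\ge2$, $k+\ell\le n$, and $\operatorname{rank}(A)\ge k$. Then*

$$
\begin{aligned}
\mathbb E\|A-QQ^TA\|_F&\le\Big(1+\gamma^2\frac{k}{\ell-1}\Big)^{1/2}\|\Sigma_2\|_F,\\
\mathbb E\|A-QQ^TA\|_2&\le\Big(1+\gamma\sqrt{\frac{k}{\ell-1}}\Big)\|\Sigma_2\|_2+\gamma\,\frac{\mathrm e\sqrt{k+\ell}}{\ell}\,\|\Sigma_2\|_F .
\end{aligned}
$$

**Theorem 2.2** (Deviation bounds [12, Theorem 3.2]). *If moreover $\ell\ge4$ and $u,t\ge1$, then*

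$$
\begin{aligned}
\|A-QQ^TA\|_F&\le\Big(1+\gamma t\sqrt{\frac{3k}{\ell+1}}\Big)\|\Sigma_2\|_F+\gamma ut\,\frac{\mathrm e\sqrt{k+\ell}}{\ell+1}\|\Sigma_2\|_2,\\
\|A-QQ^TA\|_2&\le\Big(1+\gamma t\sqrt{\frac{3k}{\ell+1}}+\gamma ut\,\frac{\mathrm e\sqrt{k+\ell}}{\ell+1}\Big)\|\Sigma_2\|_2+\gamma t\,\frac{\mathrm e\sqrt{k+\ell}}{\ell+1}\|\Sigma_2\|_F,
\end{aligned}
$$

*except with probability at most $2t^{-\ell}+\mathrm e^{-u^2/2}$.*

The proofs in [12] follow Halko, Martinsson, and Tropp [10] and import five results.

1. A deterministic bound reduces the problem to a weighted product $\Omega_2\Omega_1^\dagger$, where $\Omega_1,\Omega_2$ are independent Gaussian matrices [10, Theorem 9.1].
2. The mean of an inverse Wishart matrix gives $\mathbb E\|\Omega_1^\dagger\|_F^2$, and a related moment estimate gives a tail bound.
3. The Chevet–Gordon inequality controls the spectral norm of the product for fixed $\Omega_1$ [10, Proposition 10.1]. It comes from a comparison theorem for Gaussian processes.
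4. An estimate of Chen and Dongarra [4] controls $\|\Omega_1^\dagger\|_2$. It comes from the joint density of the Wishart eigenvalues.
5. For Theorem 2.2, Gaussian concentration for Lipschitz functions is needed as well.

The first step has a short proof [2], and with it the expected Frobenius error is already easy to bound; see [7, Section 4.4.1] for a recent account. The difficulty lies in the spectral norm and in the tails. Every earlier derivation we know of spectral bounds with these constants uses steps 3 and 4. The same framework underlies the gap-dependent bounds of Gu [9] and Saibaba [14], the analysis for general covariances in [5], and the bounds in [16]. Our proof dispenses with steps 2–5, and what remains of step 1 takes two lines.

Several of our ingredients have precedents. Inequality (3.2) below is the matrix Pythagoras argument of [2]. The reduction to $\ell+1$ dimensions in Lemma 3.1 is the classical way to find the law of a diagonal entry of an inverse Wishart matrix; see [11, Section 3.2] for that law. Testing a spectral norm on a random vector goes back at least to Dixon [6]. It was applied to inverses of Gaussian matrices by Sankar, Spielman, and Teng [15], and to pseudoinverses by Bürgisser and Cucker [3]. Finally, step 1 ignores the $\ell$ directions in the kernel of $\Omega_1$, whereas the sharp worst-case analyses of Witten and Candès [17] and of Epperly and Webber [8] take them into account. What we add is the volume comparison, which turns these directions into a bound on the $\ell$-th moment of the residual. At that moment order, a single random test vector gives the required constant.

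## 3. Error bounds for the row-aware randomized SVD

Throughout this section $k\ge1$, $\ell\ge2$, $k+\ell\le n$, $\operatorname{rank}(A)\ge k$, and $Q$ is computed by Algorithm 2.1. We state the bounds in terms of

$$
\rho:=\frac{\|\Sigma_2^2\|_F}{\sigma_k}\le\gamma\,\|\Sigma_2\|_F. \tag{3.1}
$$

Define

$$
\Pi=I-QQ^T,\qquad Z=\Pi U_1\Sigma_1^2,\qquad D=\Sigma_2^2,\qquad \Omega_i=U_i^T\Omega\quad(i=1,2).
$$

The matrices $\Omega_1$ and $\Omega_2$ are independent and standard Gaussian.

We need two deterministic facts. First, taking the trace or the spectral norm of $\Pi AA^T\Pi=\Pi U_2\Sigma_2^2U_2^T\Pi+Z\Sigma_1^{-2}Z^T$ gives

$$
\|A-QQ^TA\|^2\le\|\Sigma_2\|^2+\sigma_k^{-2}\|Z\|^2. \tag{3.2}
$$

Second, $AA^T\Omega=QRT$, so $0=\Pi AA^T\Omega=Z\Omega_1+\Pi U_2D\Omega_2$. Hence

$$
\|Z\Omega_1z\|_2\le\|D\Omega_2z\|_2\qquad\text{for all }z\in\mathbb R^{k+\ell}. \tag{3.3}
$$

It remains to bound $Z$, and we do so one direction at a time.

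**Lemma 3.1** (Residual in a fixed direction). *For every fixed unit vector $x\in\mathbb R^k$ and every $0<p\le\ell$,*

$$
\mathbb E\|Zx\|_2^p\le\|D\|_F^p\;\mathbb E\chi_{\ell+1}^{-p}.
$$

*Proof.* Put $r=\ell+1$. The matrix $(I-xx^T)\Omega_1$ has rank at most $k-1$. As a function of this matrix alone, choose $N\in\mathbb R^{(k+\ell)\times r}$ with orthonormal columns in its kernel. Since $x^T\Omega_1$, $(I-xx^T)\Omega_1$, and $\Omega_2$ are independent,

$$
g=N^T\Omega_1^Tx\in\mathbb R^r\qquad\text{and}\qquad G=\Omega_2N\in\mathbb R^{(n-k)\times r}
$$

are independent and standard Gaussian. Moreover, $\Omega_1N=xg^T$. Set $W=(DG)^TDG$ and $\delta=(\det W)^{1/(2r)}$. Taking $z=Nw$ in (3.3), we get

$$
|g^Tw|\,\|Zx\|_2\le(w^TWw)^{1/2}\qquad\text{for all }w\in\mathbb R^r .
$$

Condition on $G$. If $W$ is singular, a nonzero $w\in\ker W$ shows that $Zx=0$ almost surely. Otherwise the choice $w=W^{-1}g$ gives $\|Zx\|_2\le(g^TW^{-1}g)^{-1/2}$. Thus, for $s>0$, the event $\|Zx\|_2>s$ forces $g$ into the ellipsoid $\{y:y^TW^{-1}y<s^{-2}\}$.

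This ellipsoid has the same volume as the centered ball of radius $\delta/s$. The Gaussian density decreases with the distance from the origin, so no set of that volume has larger probability than the ball. In both cases, therefore,

$$
\mathbb P\big(\|Zx\|_2>s\mid G\big)\le\mathbb P\big(\delta/\|g\|_2>s\mid G\big).
$$

Integrating against $ps^{p-1}\,ds$ and averaging over $G$ yields $\mathbb E\|Zx\|_2^p\le\mathbb E\delta^p\cdot\mathbb E\chi_r^{-p}$.

Finally, the columns $G_1,\dots,G_r$ of $G$ are independent, so Hadamard's inequality $\det W\le\prod_jW_{jj}$ gives

$$
\mathbb E\delta^{2r}\le\prod_{j=1}^r\mathbb E\|DG_j\|_2^2=\|D\|_F^{2r}.
$$

As $p\le2r$, Jensen's inequality gives $\mathbb E\delta^p\le\|D\|_F^p$. ∎

The main theorem follows by averaging over $x$.

**Theorem 3.2** (Average Frobenius and spectral errors). *We have*

$$
\mathbb E\|A-QQ^TA\|_F^2\le\|\Sigma_2\|_F^2+\frac{k}{\ell-1}\,\rho^2, \tag{3.4}
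$$

$$
\mathbb E\|A-QQ^TA\|_2^2\le\|\Sigma_2\|_2^2+\frac{\mathrm e^2(k+\ell)}{\ell^2}\,\rho^2. \tag{3.5}
$$

*Proof.* The chi moments used here are computed in Appendix A. Apply Lemma 3.1 with $p=2$ to the $k$ coordinate vectors and sum. By (A.1), $\mathbb E\|Z\|_F^2\le\frac{k}{\ell-1}\|D\|_F^2$, and (3.2) gives (3.4).

For the spectral norm, let $\theta$ be uniform on the unit sphere of $\mathbb R^k$ and independent of $\Omega$. Set

$$
c=\mathbb E\chi_1^\ell,\qquad M=\mathbb E_\theta\|Z\theta\|_2^\ell,
$$

where $\mathbb E_\theta$ averages over $\theta$ only. Lemma 3.1 with $p=\ell$ and (A.1) give

$$
\mathbb EM\le\|D\|_F^\ell/c. \tag{3.6}
$$

If $v$ is a leading unit right singular vector of $Z$, then $\|Z\theta\|_2\ge\|Z\|_2\,|v^T\theta|$. Multiplying $\theta$ by an independent $\chi_k$ produces a standard Gaussian vector, so $\mathbb E_\theta|v^T\theta|^\ell=c/\mathbb E\chi_k^\ell$. By (A.2),

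$$
\|Z\|_2^\ell\le(k+\ell)^{\ell/2}M/c. \tag{3.7}
$$

Since $\ell\ge2$, and $c^2\ge(\ell/\mathrm e)^\ell$ by (A.3), we conclude that

$$
\big(\mathbb E\|Z\|_2^2\big)^{1/2}\le\big(\mathbb E\|Z\|_2^\ell\big)^{1/\ell}\le\frac{\sqrt{k+\ell}}{c^{2/\ell}}\,\|D\|_F\le\frac{\mathrm e\sqrt{k+\ell}}{\ell}\,\|D\|_F .
$$

Now (3.2) gives (3.5). ∎

Theorem 2.1 is an immediate consequence. By Jensen's inequality and (3.1), inequality (3.4) implies its Frobenius bound. In the same way, (3.5) implies

$$
\mathbb E\|A-QQ^TA\|_2\le\|\Sigma_2\|_2+\gamma\,\frac{\mathrm e\sqrt{k+\ell}}{\ell}\,\|\Sigma_2\|_F,
$$

which is its spectral bound without the term $\gamma\sqrt{k/(\ell-1)}\,\|\Sigma_2\|_2$.

Because (3.6) controls an $\ell$-th moment, the tail bounds need only one application of Markov's inequality.

**Theorem 3.3** (Deviation bounds). *Let $t\ge1$. Except with probability at most $\frac{\mathrm e}{2}t^{-\ell}$, both of the following hold:*

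$$
\begin{aligned}
\|A-QQ^TA\|_F^2&\le\|\Sigma_2\|_F^2+t^2\,\frac{\mathrm ek}{\ell+1}\,\rho^2,\\
\|A-QQ^TA\|_2^2&\le\|\Sigma_2\|_2^2+t^2\,\frac{\mathrm e^2(k+\ell)}{(\ell+1)^2}\,\rho^2 .
\end{aligned}
$$

*Proof.* By (3.6) and Markov's inequality, $M\le\frac{2}{\mathrm ec}\,t^\ell\|D\|_F^\ell$ except with probability at most $\frac{\mathrm e}{2}t^{-\ell}$. Since $\mathbb E_\theta\|Z\theta\|_2^2=\|Z\|_F^2/k$, Jensen's inequality gives $\|Z\|_F^\ell\le k^{\ell/2}M$. Combining these facts with (3.7) and (A.3), we find that outside the exceptional event

$$
\begin{aligned}
\|Z\|_F^\ell&\le\frac{2}{\mathrm ec}\Big(t\sqrt k\,\|D\|_F\Big)^\ell\le\Big(t\sqrt{\frac{\mathrm ek}{\ell+1}}\,\|D\|_F\Big)^\ell,\\
\|Z\|_2^\ell&\le\frac{2}{\mathrm ec^2}\Big(t\sqrt{k+\ell}\,\|D\|_F\Big)^\ell\le\Big(t\,\frac{\mathrm e\sqrt{k+\ell}}{\ell+1}\,\|D\|_F\Big)^\ell .
\end{aligned}
$$

Substituting in (3.2) completes the proof. ∎

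To recover Theorem 2.2, take square roots and use (3.1) together with $\mathrm e<3$. The parameter $u$ and all terms containing it are unnecessary, and $\ell\ge2$ suffices.

**Example 3.4.** Let $\ell=k$, $\sigma_k=1$, and $\sigma_{k+j}=2^{1-j}\gamma$ for $j\ge1$, with $0<\gamma\le1$. Then $\rho^2\le\frac{16}{15}\gamma^4$. The spectral bound of Theorem 2.1 exceeds $(1+\gamma)\sigma_{k+1}$ for every $k$. In contrast, (3.5) bounds the expected error by $(1+16\gamma^2/k)^{1/2}\sigma_{k+1}$, which tends to $\sigma_{k+1}$ as $k$ grows.

## 4. Applications

The algorithm entered the proof only through (3.2) and (3.3), so other numbers of multiplications by $A$ and $A^T$ can be treated in the same way.

**Corollary 4.1.** *Let $A,k,\ell$ be as in section 3, let $\nu\ge1$, and let $\Gamma\in\mathbb R^{n\times(k+\ell)}$ be standard Gaussian. Suppose that $Q$ has orthonormal columns and that its range contains the range of $U\Sigma^\nu\Gamma$. Then Theorems 3.2 and 3.3 hold with $\rho$ replaced by*

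$$
\rho_\nu=\frac{\|\Sigma_2^\nu\|_F}{\sigma_k^{\nu-1}}\le\gamma^{\nu-1}\|\Sigma_2\|_F .
$$

*Proof.* Let $\Omega_1$ and $\Omega_2$ be the first $k$ and the last $n-k$ rows of $\Gamma$. Set $Z=\Pi U_1\Sigma_1^\nu$ and $D=\Sigma_2^\nu$. Then (3.3) is unchanged, and (3.2) holds with $\sigma_k^{-2(\nu-1)}$ in place of $\sigma_k^{-2}$. The rest of section 3 applies verbatim. ∎

Subspace iteration, with sketch $(AA^T)^qA\Omega$ for a standard Gaussian $\Omega\in\mathbb R^{n\times(k+\ell)}$, is the case $\nu=2q+1$ and $\Gamma=V^T\Omega$. For the standard RSVD we have $\nu=1$, and we obtain

$$
\mathbb E\|A-QQ^TA\|_2\le\Big(\sigma_{k+1}^2+\frac{\mathrm e^2(k+\ell)}{\ell^2}\sum_{j>k}\sigma_j^2\Big)^{1/2}.
$$

Hence the term $\sqrt{k/(\ell-1)}\,\sigma_{k+1}$ can also be deleted from the classical bound [10, Theorem 10.6].

## 5. Conclusions

The error bounds for the R-RSVD reduce to a moment estimate for the residual in one fixed direction, and that estimate follows from a volume comparison and Hadamard's inequality. Its second moment gives the Frobenius bound. Its $\ell$-th moment gives the spectral bound and both deviation bounds. The resulting inequalities imply Theorems 3.1 and 3.2 of [12] in full, and they extend to the standard RSVD and to subspace iteration.

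## Appendix A

**Proposition A.1** (Moments of chi variables). *Let $k\ge1$ and $\ell\ge2$ be integers, and let $c=\mathbb E\chi_1^\ell$. Then*

$$
\mathbb E\chi_{\ell+1}^{-2}=\frac1{\ell-1},\qquad \mathbb E\chi_{\ell+1}^{-\ell}=\frac1c, \tag{A.1}
$$

$$
\mathbb E\chi_k^\ell\le(k+\ell)^{\ell/2}, \tag{A.2}
$$

$$
c^2\ge\frac2{\mathrm e}\Big(\frac{\ell+1}{\mathrm e}\Big)^\ell\ge\Big(\frac\ell{\mathrm e}\Big)^\ell. \tag{A.3}
$$

*Proof.* The density of $\chi_d$ is proportional to $s^{d-1}\mathrm e^{-s^2/2}$, so

$$
\mathbb E\chi_d^p=2^{p/2}\,\frac{\Gamma((d+p)/2)}{\Gamma(d/2)}\qquad(p>-d).
$$

This gives $c=2^{\ell/2}\,\Gamma(\frac{\ell+1}2)/\sqrt\pi$ and both identities in (A.1). By Jensen's inequality and the arithmetic–geometric mean inequality,

$$
(\mathbb E\chi_k^\ell)^2\le\mathbb E\chi_k^{2\ell}=k(k+2)\cdots(k+2\ell-2)\le(k+\ell-1)^\ell,
$$

which proves (A.2). The first inequality in (A.3) is Stirling's lower bound $\Gamma(y)\ge\sqrt{2\pi}\,y^{y-1/2}\mathrm e^{-y}$ at $y=(\ell+1)/2$. The second follows from $(1+1/\ell)^\ell\ge2>\mathrm e/2$. ∎
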